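# High-Precision Batch Updates of SimRank in Linear Working Memory Take Θ̃(min{δ³, n}) Passes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu, Lin, Zhang and McCann gave two refinements of their incremental algorithm for Li et al.'s SimRank. One processes a batch of edge updates at a cost linear in the number δ of distinct sinks. The other works column by column, in near-linear memory beyond the graph. We show that the two benefits cannot be combined. Our setting has a read-only graph with n nodes and m edges, Õ(n) working memory, write-only output, and a sufficiently small inverse-polynomial error.

(1) We give an algorithm that reports the changes to all n² scores in Õ(min{δ³, n}) sequential passes over the graph. (2) We prove a matching unconditional lower bound. It holds even if every pass also supplies all old scores and the batch is a single new node with at most δ out-edges. (3) With random access to the graph but no stored old scores, Ω̃(m·min{δ², n}) probes are needed whenever m ≥ n·polylog(n). (4) In both models, column-by-column output is as expensive as recomputation, up to polylogarithmic factors.

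The lower bounds apply once δ exceeds a polylogarithmic threshold. They allow randomization and any index that fits in memory. All bounds extend to larger memories.

## 1 Introduction

SimRank [12] measures the similarity of two nodes through the similarity of their in-neighbours. When the graph changes, one would like to pay for the change rather than for a fresh computation. For the matrix formulation of Li et al. [15], Yu, Lin, Zhang and McCann [18] showed how to do so. With K iterations, the effect ΔS of one edge update on the score matrix is a sum of O(K) outer products, whose factors come from O(K) sparse matrix-vector products.

They develop this observation in two directions. First, updated edges with a common head, or *sink*, can be merged. A batch with δ sinks then behaves like δ unit updates, each taking O(K(m+n²)) time when all scores are in memory. Second, ΔS can be produced one column at a time, with O(Kn) words in addition to the graph. This second method sweeps the graph again for every column. We ask how much of that repetition is necessary.

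> **Problem** (Batch SimRank Update in Bounded Memory)
>
> **Given** a read-only digraph G, a batch ΔG of edge updates with at most δ sinks, and Õ(ns) bits of working memory.
>
> **Report** the changes to all n² scores, each within additive error ε = n^{-c}.

Here s ≥ 1 is an integer, and s = 1 is linear memory. The symbols Õ, Ω̃ and Θ̃ hide powers of log n. Recomputation takes Õ(n/s) passes over the graph.

**Example 1 (One new node).** Let s = 1. A new node with any number of in-edges has one sink, so O(log n) passes suffice. A new node with δ out-edges, such as a paper with δ references, has δ sinks. One might hope to merge these edges too, since they share a source, or at least to handle them in Õ(δ) passes. We show that the worst-case cost is Θ̃(min{δ³, n}) passes. A node with n^{1/3} out-edges therefore removes the entire polynomial advantage of incremental computation. ∎

### 1.1 Main Contributions

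- We compute ΔS in square tiles rather than columns. In linear memory this takes Õ(δ³) passes, which improves on column-wise processing when δ is polynomially smaller than n^{1/3}. (Section 3)
- We construct graphs in which one node insertion exposes a prescribed matrix product that cancels out of the old scores. (Section 4)
- We prove that the better of tiling and recomputation uses an optimal number of passes, up to polylogarithmic factors. (Section 5)
- We prove that with random access, and without stored old scores, the cost still grows at least quadratically in δ until it reaches that of recomputation. (Section 6)

| Cost | Any output order | Column by column |
|---|---|---|
| Passes, old scores supplied | Θ̃(min{(δ/s)³, n/s}) | Θ̃(n/s) |
| Probes, old scores not supplied | between Ω̃(m·min{(δ/s)², n/s}) and Õ(m·min{(δ/s)³, n/s}) | Θ̃(mn/s) |

*Table 1. Worst-case costs for s·log²⁰n ≤ δ ≤ n and a sufficiently large constant c. The last row assumes ns·log²⁰n ≤ m ≤ n². For δ ≤ s, O(log n) passes suffice in any output order.*

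**Remark 1.** The memory bound O(Kn+m) of [18] consists of the stored graph and O(Kn) working words. Our lower bounds concern the working words. They say nothing about algorithms that have Θ(m) writable words or can read back their output. We have not optimized the logarithmic factors.

## 2 SimRank Background

### 2.1 Li et al.'s SimRank model

Let G be a simple digraph. Put $Q_{x,y}=1/\mathrm{indeg}(x)$ if $y\to x$ is an edge, and $Q_{x,y}=0$ otherwise. For a fixed damping factor $C\in(0,1)$, the SimRank matrix is

$$S=C\,QSQ^T+(1-C)I=(1-C)\sum_{k\ge0}C^kQ^k(Q^T)^k. \tag{1}$$

We write $\tilde Q$ and $\tilde S$ for the matrices after the batch, and $\Delta S=\tilde S-S$. A new node is treated as isolated in the old graph.

Logarithms are binary. We write $|X|$ for the entrywise absolute value of a matrix, and $\langle X,Y\rangle=\sum_{i,j}X_{i,j}Y_{i,j}$.

### 2.2 Models of computation

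An algorithm writes triples (row, column, value) to an output that it cannot read. Every reported value must be within ε of the corresponding entry of ΔS. An entry may be omitted only if its absolute value is at most ε. The algorithm is *column-wise* if the reports for each column are consecutive.

**Scan model.** A pass presents one record per node, in the order of the given node numbering. The record of x contains its in-neighbours, its out-neighbours, and the exact column of the old matrix S at x. Thus one pass can multiply a vector by $Q$, $Q^T$ or $S$.

**Probe model.** A probe returns a degree, returns the i-th in- or out-neighbour of a node, or tests for an edge. Adjacency lists are sorted. As in the computation of ΔS in [18, Section 7], old scores that are not in working memory must be derived from the graph.

For lower bounds, the algorithm has σ bits of state, and we count only its worst-case number of passes or probes. Computation, a clock, a random string and knowledge of ΔG are free. The initial state may be any function of the input, so any index of σ bits is allowed. The whole output must be correct with probability at least 2/3.

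## 3 Batch Updates by Tiles

### 3.1 The main idea

The factors of ΔS occupy O(Kδn) words. Memory holds only an s/δ fraction of their coordinates, so we cut ΔS into (δ/s)² tiles. Regenerating the factors for one tile takes O(Kδ/s) passes.

### 3.2 The algorithm

In this section the batch is scanned together with the graph, and m includes its edges.

**Theorem 1.** *Fix C and c, and let ε = n^{-c} and 1 ≤ s ≤ n. For some K = O(log n), a batch with δ sinks can be processed deterministically with O(Kns) words of O(log n) bits in*

$$O\big(K\min\{\lceil\delta/s\rceil^3,\ n/s\}\big)$$

*passes, without reading old scores. Column-wise output takes O(Kn/s) passes in general, and O(K) passes if δ ≤ s.*

*Proof.* We begin with a batch form of [18, Theorem 2]. By (1),

$$\Delta S=\sum_{k\ge0}C^{k+1}\tilde Q^k\big(\tilde QS\tilde Q^T-QSQ^T\big)(\tilde Q^T)^k.$$

Let $S_K$ be the series (1) truncated after $k=K$. Replace S by $S_K$ above, and truncate the outer sum after $k=K$. The maps $X\mapsto QXQ^T$ and $X\mapsto\tilde QX\tilde Q^T$ do not increase the largest absolute entry. The entrywise error is therefore at most $3C^{K+2}/(1-C)$, which is at most ε/2 for some K = O(log n).

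The matrix $\tilde Q-Q$ is nonzero only in the rows of the sinks j. Put

$$\gamma_j=\tfrac12(\tilde Q+Q)S_K(\tilde Q-Q)^Te_j.$$

Then $\tilde QS_K\tilde Q^T-QS_KQ^T=\sum_j(e_j\gamma_j^T+\gamma_je_j^T)$. Our approximation to ΔS is thus

$$\sum_j\sum_{k=0}^K\big(\xi_{j,k}\eta_{j,k}^T+\eta_{j,k}\xi_{j,k}^T\big),\qquad \xi_{j,k}=C^{k+1}\tilde Q^ke_j,\quad \eta_{j,k}=\tilde Q^k\gamma_j. \tag{2}$$

A product $S_Kx$ takes 2K passes and O(Kn) words: store the vectors $(Q^T)^kx$ and apply Horner's rule [19]. Hence the factors of any s sinks can be generated together in O(K) passes and O(Kns) words.

Let $q=\lceil\delta/s\rceil$. Split the sinks into q groups of size at most s, and the nodes into q ranges of size at most $\lceil n/q\rceil$. For each ordered pair of ranges, do the following.

1. Generate the factors group by group, retaining only their coordinates in the two ranges.
2. Evaluate (2) on the tile defined by these ranges, and report it.

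The retained coordinates take $O(K\delta\lceil n/q\rceil)=O(Kns)$ words. The total number of passes is $O(Kq^3)$. If q = 1, all factors are retained and any output order is possible.

Alternatively, compute s columns of $\tilde S_K-S_K$ at a time, in O(Kn/s) passes overall.

Finally, $Q$ and $\tilde Q$ do not increase the ℓ∞ norm, and their transposes do not increase the ℓ₁ norm. Each vector arises from a run of transposed products followed by a run of ordinary products. Rounding errors therefore grow by at most poly(n, K), and O(log n)-bit words keep their total below ε/2. ∎

## 4 Encoding a Matrix Product by One Node Insertion

### 4.1 The main idea

We build a layered graph whose walks evaluate a product of signed matrices. Signs are represented by a 2-lift, as in [4]. The first layers apply a Hadamard matrix, whose orthogonality cancels the product of interest out of the old scores. The new node reduces the weight of r Hadamard columns. This breaks the cancellation and leaves a matrix of rank at most r.

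### 4.2 Characterizing ΔS

Let f and r ≥ 4 be powers of two. A *chain* is a sequence $R_1,\dots,R_e$ of nonzero matrices over {0, ±1} such that $R_1$ has fr columns and $R_e\cdots R_1$ is defined. Put

$$P=R_e\cdots R_1(\mathbf 1_f\otimes I_r),\qquad \omega=|R_e|\cdots|R_1|\,\mathbf 1_{fr}.$$

Let $\nu=\log(fr)$, let $H_2=\left[\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right]$, and let $H_{2^i}=H_2^{\otimes i}$. Define $T_1,\dots,T_h$, with $h=1+\nu+e$, to be the sequence

$$I_{fr},\qquad I_{2^{i-1}}\otimes H_2\otimes I_{2^{\nu-i}}\ \ (1\le i\le\nu),\qquad R_1,\dots,R_e.$$

The *positions* of layer ℓ ≥ 1 are the rows of $T_\ell$. Those of layer 0 are the columns of $T_1$.

Let $D_\ell$ be the largest number of nonzeros in a row of $T_\ell$, and put $D=\prod_\ell D_\ell$. If some original rows of $T_\ell$ have fewer nonzeros, add $D_\ell$ dummy positions to layer ℓ−1, and bring those rows up to $D_\ell$ nonzeros with entries +1 in the dummy columns. The rows of the dummy positions are zero. Layers 0 and 1 need no dummies.

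Each position x gives two nodes $x^+$ and $x^-$. An entry +1 at (x, y) gives the edges $y^+\to x^+$ and $y^-\to x^-$. An entry −1 gives $y^+\to x^-$ and $y^-\to x^+$. Every non-dummy node of layer ℓ ≥ 1 then has in-degree $D_\ell$. Number the nodes layer by layer, with $x^+$ and $x^-$ consecutive.

Let J consist of the 2r nodes at the first r positions of layer 1. **The batch inserts one new node p, with an edge to every node of J.**

**Theorem 2.** *Let $\kappa=(1-C)C^hr/(8D^2)$. For positions x and y of layer h,*

$$\Delta S_{x^+,y^+}=\kappa\big((2r-3)\,\omega_x\omega_y-3[PP^T]_{x,y}\big). \tag{3}$$

*If $\omega_x,\omega_y\ge1$, this value is at least 2κ.*

*Proof.* For a node v of layer 1, put $\pi_x(v)=[Q^{h-1}]_{x^+,v}$. The ν Hadamard layers have product $H_f\otimes H_r$, and they join each input position to each output position by exactly one path.

Hence there are $\omega_x$ paths of positions from x back to any position j of layer 1. For j ≤ r, the sum of their signs is $[PH_r]_{x,j}$. Each path has probability 1/D, and it ends at $j^+$ exactly when its sign is positive. So

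$$\pi_x(j^\pm)=\frac{\omega_x\pm[PH_r]_{x,j}}{2D}.$$

The batch changes only rows of Q in layer 1, and all walks end within h steps. In the entry $(x^+,y^+)$ of (1), only the term k = h changes.

Before the batch, each node of layer 1 passes all its mass to a private parent. Afterwards, each node of J passes half to that parent and half to p. Therefore

$$\frac{\Delta S_{x^+,y^+}}{(1-C)C^h}=\frac14\,\pi_x(J)\pi_y(J)-\frac34\sum_{v\in J}\pi_x(v)\pi_y(v).$$

Here $\pi_x(J)=r\omega_x/D$. Since $H_rH_r^T=rI$, the last sum equals $r(\omega_x\omega_y+[PP^T]_{x,y})/(2D^2)$. This proves (3).

Finally, $|[PH_r]_{x,j}|\le\omega_x$ gives $|[PP^T]_{x,y}|\le\omega_x\omega_y$. So (3) is at least $\kappa(2r-6)\omega_x\omega_y$. ∎

### 4.3 What the old scores reveal

Let $\ell^*=\nu+2$ be the layer of the rows of $R_1$.

**Lemma 1.** *Suppose that all rows of $R_1$ have the same number of nonzeros. Old scores between different layers are zero. The block $S_\ell$ of layer ℓ is determined by $T_1,\dots,T_\ell$. For $\ell\ge\ell^*$, it is also determined by $|R_1|$, $R_1R_1^T$ and $R_2,\dots,R_e$.*

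*Proof.* Every edge joins consecutive layers. So S is block diagonal, with $S_0=(1-C)I$ and

$$S_\ell=C\,Q_\ell S_{\ell-1}Q_\ell^T+(1-C)I,$$

where $Q_\ell$ is the block of Q between layers ℓ and ℓ−1.

In the orthonormal bases $(e_{x^+}\pm e_{x^-})/\sqrt2$, we have $Q_\ell=(|T_\ell|\oplus T_\ell)/D_\ell$. Thus $S_\ell$ splits into an even part and an odd part. The even part depends only on the supports of the matrices.

For $\ell<\ell^*$ there are no dummies, and $T_\ell T_\ell^T$ is a multiple of the identity. By induction, so is the odd part of $S_\ell$. The odd part of $S_{\ell^*}$ is then determined by $R_1R_1^T$, and the recurrence gives all later blocks. ∎

### 4.4 Parameters and building blocks

Given n, s and δ with $s\log^{20}n\le\delta\le n$, we use the following parameters. Throughout, n is sufficiently large.

| Symbol | Definition |
|---|---|
| N | largest power of two at most $n/\log^4n$ |
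| λ | $\log N$ |
| r | largest power of two at most $\min\{\delta/2,\ N/\lambda^4\}$ |
| σ | $\lceil ns\log^3n\rceil$, the working memory in bits |

*Table 2. Parameters of the lower bounds.*

The memory σ exceeds that of Theorem 1. We have $r\ge\delta/(4\log^8n)$ and $Nr/\lambda^4\ge n\delta/(8\log^{16}n)$. Hence N = Θ̃(n), r = Θ̃(δ), σ = Θ̃(ns), and

$$N\le\sigma\le Nr/\lambda^4,\qquad \lambda^4\le r\le N/\lambda^4. \tag{4}$$

**Selectors.** Let Ω be a fixed 0/1 matrix, and let X be a 0/1 matrix with X ≤ Ω entrywise. Then

$$2X=\begin{bmatrix}I&I\end{bmatrix}\begin{bmatrix}2X-\Omega\\ \Omega\end{bmatrix}.$$

We call these two factors the *selector* for X. Their supports do not depend on X, and each free bit of X controls one sign.

**Codes.** We use the following result of Gál et al. [9, Lemma 27], restated in [8, Lemma 3.11]. There is a matrix $A\in\mathbb F_2^{N\times32N}$ such that $y^TA$ has weight at least 4N for every $y\ne0$, and the map $y\mapsto y^TA$ has a depth-two XOR circuit with $O(N\lambda^2)$ wires.

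Reversing the wires gives such a circuit for the transposed map. In either circuit, replace the gates by binary trees and subdivide wires to obtain layers. Both A and $A^T$ are then congruent modulo 2 to products of O(λ) matrices over {0, 1}, with at most two ones per row and $O(N\lambda^3)$ rows in total. We call these the *code chains*.

**Key entries.** Sections 5 and 6 each construct a family of chains with the following properties.

- All members have the same supports, and every entry of ω is at least 1.
- We have $h=O(\lambda)$ and $D=N^{O(1)}$. The graph has $O(N\lambda^3)$ nodes, and isolated nodes pad it to n.
- The matrix P is a fixed positive integer times a stack of two integer N×r matrices. Their reductions modulo 2 are denoted U and U′.

Call $(x^+,y^+)$ a *key entry* if x indexes a row of U and y indexes a row of U′. We have $\kappa\ge n^{-c_0}$ for a constant $c_0$ depending only on C.

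Suppose that $\varepsilon\le n^{-c_0}$. By Theorem 2, none of the N² key entries may be omitted. Moreover, rounding a correct report recovers the integer $[PP^T]_{x,y}$, and hence the corresponding entry of

$$Z=UU'^T\in\mathbb F_2^{N\times N}.$$

We therefore regard each report of a key entry as a claimed bit of Z.

## 5 Lower Bound for Sequential Scans

**Theorem 3.** *For every C ∈ (0,1) there is $c_0$ such that the following holds for all large n and $s\log^{20}n\le\delta\le n$. In the scan model, every algorithm with $ns\log^3n$ bits of working memory and error at most $n^{-c_0}$ needs*

$$\tilde\Omega\big(\min\{(\delta/s)^3,\ n/s\}\big)$$

*passes. A column-wise algorithm needs Ω̃(n/s) passes. Both bounds hold on acyclic graphs with at most nδ edges and depth O(log n), when the batch is one new node with at most δ out-edges.*

### 5.1 The main idea

We divide the records between two players, Alice and Bob, so that the entries of U and U′ are bilinear in their inputs. A window of about δ/s passes then becomes a protocol with about nδ bits of communication.

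Such a protocol can guess substantial information about t rows of U only with probability exponentially small in tδ. The memory carried into the window compensates for this only when t is at most about ns/δ, or about δ. The same holds for U′. So one window produces little more than one tile of Section 3.

### 5.2 The hard instances

In this section, ranks and inner products are over $\mathbb F_2$. Put

$$g=16N/r,\qquad b=\lfloor r/\lambda^2\rfloor,\qquad \rho=Nb/2.$$

By (4), both $\sigma\lambda$ and $r^2\lambda$ are $o(\rho)$.

**Lemma 2.** *There is a matrix $F=[F_1\cdots F_g]\in\mathbb F_2^{32N\times16N}$, with r columns in each block, such that:*

*(a) every row of F has at most 24r ones;*

*(b) no row of AF is zero;*

*(c) if $\Lambda\in\mathbb F_2^{N\times r}$ has rank at least r/8, then $(AF_i)^T\Lambda$ has rank at least r/16 for at least g/2 indices i.*

(The proof of Lemma 2 is in Appendix A.)

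Alice holds $X_i,X_i'\in\mathbb F_2^{r\times b}$ and Bob holds $Y_i,Y_i'\in\mathbb F_2^{b\times r}$, for 1 ≤ i ≤ g. All bits are independent and uniform. Define

$$U=\sum_iAF_iX_iY_i,\qquad U'=\sum_iAF_iX_i'Y_i'.$$

Take f = 2g. The chain consists, in order of application, of:

1. the selector for $\mathrm{diag}(Y_1,\dots,Y_g,Y_1',\dots,Y_g')$;
2. the selector for $\mathrm{diag}(X_1,\dots,X_g,X_1',\dots,X_g')$;
3. the matrix $I_2\otimes F$;
4. two parallel copies of the code chain for A.

In both selectors, Ω is block diagonal with all-ones blocks. Then P/4 reduces modulo 2 to the stack of U and U′. Lemma 2(b) gives ω ≥ 1. By Lemma 2(a), the graph has $O(Nr+N\lambda^3)\le n\delta$ edges. The remaining properties in Section 4.4 are immediate.

Assign the records of layers up to $\ell^*$ to Bob, and all later records to Alice. Bob knows his records, since $R_2=[I\ \ I]$ is fixed. By Lemma 1, Alice knows hers once she learns the integer matrix $R_1R_1^T$.

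Up to a fixed permutation, this matrix is block diagonal, with 2g blocks of order 2b and entries in [−r, r]. It can be described in

$$O(gb^2\lambda)=O(Nb/\lambda)=o(\rho) \tag{5}$$

bits. This is the reason for taking b smaller than r.

### 5.3 Guessing many rows of U

A *rectangle* is the product of a set of Alice's inputs and a set of Bob's inputs.

**Lemma 3.** *Choose t ≥ r rows of U. For each, choose r/2 linearly independent vectors of $\mathbb F_2^r$ and prescribe their inner products with that row. Let $\mathcal E$ be the event that all tr/2 equations hold. For every rectangle $\mathcal R$ in the variables $(X_i)_i$ and $(Y_i)_i$,*

$$\Pr[\mathcal R\cap\mathcal E]\le2^{-tr/4}\Pr[\mathcal R]+2^{-\rho/2}.$$

*Proof.* Summing a subset of the equations prescribes $\langle\Lambda,U\rangle$ for a matrix Λ supported on the chosen rows. Distinct subsets give distinct matrices. Expanding the indicator of $\mathcal E$ in characters yields

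$$\Pr[\mathcal R\cap\mathcal E]\le2^{-tr/2}\sum_\Lambda\Big|\mathbb E\big[\mathbf 1_{\mathcal R}(-1)^{\langle\Lambda,U\rangle}\big]\Big|,$$

where the sum has $2^{tr/2}$ terms.

A t×r matrix of rank below r/8 factors through dimension r/8. There are at most $2^{(t+r)r/8}\le2^{tr/4}$ such matrices, and each contributes at most $\Pr[\mathcal R]$.

For any other Λ, put $\Lambda_i=(AF_i)^T\Lambda$. Then

$$\langle\Lambda,U\rangle=\sum_{i=1}^g\sum_{u=1}^b[X_i]_{\star,u}^T\,\Lambda_i\,[Y_i]_{u,\star}^T.$$

This is a bilinear form in Alice's and Bob's bits. By Lemma 2(c), its rank is

$$b\sum_i\operatorname{rank}\Lambda_i\ \ge\ b\cdot\frac g2\cdot\frac r{16}=\rho.$$

The sign matrix of a bilinear form of rank ρ′ is, up to permutations, a Hadamard matrix of order $2^{\rho'}$ tensored with an all-ones matrix. Its spectral norm bounds its correlation with any rectangle by $2^{-\rho'/2}$ (Lindsey's lemma; see [7]). So each such Λ contributes at most $2^{-\rho/2}$. ∎

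Call an N×r matrix *spread* if any 4r of its rows have rank at least r/2.

**Lemma 4.** *With probability 1−o(1), both U and U′ are spread.*

*Proof.* If U is not spread, some 4r rows are all orthogonal to r/2 independent vectors. Apply Lemma 3 with t = 4r and the full rectangle. A union bound gives failure probability at most

$$N^{4r}\,2^{r^2/2}\big(2^{-r^2}+2^{-\rho/2}\big)=o(1).$$

The same argument applies to U′. ∎

### 5.4 Proof of Theorem 3

Fix the random string so that the algorithm is correct on at least 2/3 of the inputs. Divide its passes into windows of $w=\lfloor\rho/(16\sigma)\rfloor\ge1$ passes. We may assume that there are at most N² windows, since otherwise both bounds hold.

Credit each report to the player whose record was read most recently, and reports before the first record to Bob. Put $t=\max\{r,\lceil8\sigma/r\rceil\}$. A *witness* consists of t rows of Z with claimed bits at 4r distinct entries of each, or of t columns with claimed bits at 4r distinct entries of each. It can be written in $O(tr\lambda)=o(\rho)$ bits.

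**A window is a short protocol.** Fix a window and a possible state at its start. The players proceed as follows.

1. Bob sends $R_1R_1^T$.
2. They simulate the window from the fixed state, exchanging the state twice per pass.
3. Each announces the first witness contained in their own reports, or says that there is none.

By (5), the communication is at most $2w\sigma+o(\rho)\le\rho/4$ bits. The protocol therefore partitions the inputs into at most $2^{\rho/4}$ rectangles, and the announcements are constant on each.

**A witness is rarely correct.** Consider a rectangle $\mathcal R$ on which a witness is announced. By symmetry, suppose that it consists of rows. Fix all primed variables so that U′ is spread. The resulting slice of $\mathcal R$ is a rectangle in the unprimed variables.

In each of the t rows, the witness prescribes the inner products of that row of U with 4r rows of U′. These include r/2 independent vectors. Apply Lemma 3, use $tr/4\ge2\sigma$, and average over the primed variables. This gives

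$$\Pr[\mathcal R,\ U'\text{ is spread, and the witness is correct}]\le2^{-2\sigma}\Pr[\mathcal R]+2^{-\rho/2}.$$

Summing over the rectangles gives at most $2^{-2\sigma}+2^{-\rho/4}\le2^{1-2\sigma}$. Summing further over the $2^\sigma$ starting states and all windows gives at most $N^22^{1-\sigma}=o(1)$.

By Lemma 4, there is therefore an input on which the algorithm is correct and, in every window, neither player's reports contain a witness. Fix this input.

**Few reports fit in a window.** Consider one player's key entries in one window. Call a row or column *full* if it contains at least 4r of them. Fewer than t rows and fewer than t columns are full. At most 8Nr entries lie in a row or column that is not full. Hence the two players together report at most $2t^2+16Nr$ key entries.

All N² key entries must be reported. So the number of windows is at least

$$\frac{N^2}{2t^2+16Nr}=\Omega\Big(\min\Big\{\Big(\frac{Nr}{\sigma}\Big)^2,\ \frac Nr\Big\}\Big),$$

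which tends to infinity by (4). Every window except the last has $w=\Omega(Nr/(\sigma\lambda^2))$ passes. The number of passes is thus

$$\Omega\Big(\lambda^{-2}\min\Big\{\Big(\frac{Nr}{\sigma}\Big)^3,\ \frac{N^2}{\sigma}\Big\}\Big)=\tilde\Omega\big(\min\{(\delta/s)^3,\ n/s\}\big).$$

**Column-wise output.** Suppose that a window contained 8r complete columns of Z. Every row would be full for at least one player. One player would then have N/2 ≥ t full rows, and hence a witness.

So each window contains fewer than 8r complete columns. At most one column straddles each boundary between windows. There are therefore at least N/(8r) windows, and $\Omega(N^2/(\sigma\lambda^2))=\tilde\Omega(n/s)$ passes. ∎

## 6 Lower Bound for Random Access

Theorem 3 uses the order of the records. We now show that a superlinear dependence on δ persists when the algorithm chooses what to read.

**Theorem 4.** *For every C ∈ (0,1) there is $c_0$ such that the following holds for all large n, $s\log^{20}n\le\delta\le n$ and $ns\log^{20}n\le m\le n^2$. In the probe model, every algorithm with $ns\log^3n$ bits of working memory and error at most $n^{-c_0}$ needs*

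$$\tilde\Omega\big(m\cdot\min\{(\delta/s)^2,\ n/s\}\big)$$

*probes. A column-wise algorithm needs Ω̃(mn/s) probes. Both bounds hold on acyclic graphs with at most m edges and depth O(log n), when the batch is one new node with at most δ out-edges.*

### 6.1 The hard instances

Let d be the largest power of two at most $\min\{m/n,N\}$. Then $Nd=\Omega(m/\log^8n)$, so $Nd\ge\sigma\lambda^2$. Let $A_0$ consist of the first r rows of A.

Let Ω and Ω′ be 0/1 matrices of order 32N with d ones per row, to be fixed below. Choose X ≤ Ω and X′ ≤ Ω′ uniformly and independently. Over $\mathbb F_2$, put

$$U=AXA_0^T,\qquad U'=AX'A_0^T.$$

Take f = 2. The chain consists of two parallel code chains for $A_0^T$, the selector for diag(X, X′), and two parallel code chains for A. (A chain for $A_0^T$ is obtained from that for $A^T$ by deleting input columns.) Then P/2 reduces modulo 2 to the stack of U and U′.

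The graph has $O(Nd+N\lambda^3)\le m$ edges. Its supports are fixed and $x^+,x^-$ are numbered consecutively, so the answer to any probe depends on at most one bit of (X, X′).

Put $w=Nd/4$ and $\tau=\lfloor r/(2\lambda)\rfloor$. Call $\Lambda\in\mathbb F_2^{N\times r}$ *heavy for Ω* if the parity

$$\langle\Lambda,U\rangle=\langle A^T\Lambda A_0,\ X\rangle$$

involves more than w free bits of X. Heaviness for Ω′ is defined in the same way.

**Lemma 5.** *The matrices Ω and Ω′ can be fixed so that, with probability 1−o(1), the following statements hold, together with their counterparts in which primed and unprimed objects are exchanged.*

*(a) Any τ rows of U′ are linearly independent.*

*(b) For every $\Gamma\in\mathbb F_2^{N\times N}$ with at most 2σ ones, ΓU′ is either zero or heavy for Ω.*

*Proof.* Split every row of Ω and Ω′ into d equal intervals. Place a single one uniformly and independently in each interval.

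Fix Λ ≠ 0. Some row of $\Lambda A_0$ is a nonzero codeword, so $\Lambda A_0$ has at least 4N nonzero columns. Hence $A^T\Lambda A_0$ has at least $16N^2$ ones. The number selected by Ω is a sum of independent indicators, one per interval, with mean at least Nd/2. By Chernoff's bound, Λ fails to be heavy with probability at most $e^{-Nd/16}$.

For (b), note that Ω is independent of U′. There are at most $N^{4\sigma}$ nonzero choices of Γ. The failure probability is at most $N^{4\sigma}e^{-Nd/16}=o(1)$.

For (a), fix $x\in\mathbb F_2^N\setminus\{0\}$. The bit $x^TU'v$ is uniform whenever $xv^T$ is heavy for Ω′. Thus

$$\Pr[x^TU'=0]=2^{-r}\sum_{v\in\mathbb F_2^r}\mathbb E(-1)^{x^TU'v}\le2^{-r}+e^{-Nd/16}.$$

At most $N^\tau\le2^{r/2}$ nonzero vectors x have weight at most τ, so the failure probability is o(1).

The counterparts follow by symmetry. Averaging then fixes Ω and Ω′. ∎

By (a) and its counterpart, every row of P is nonzero for some input. Hence ω ≥ 1, as Section 4.4 requires.

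### 6.2 Proof of Theorem 4

Fix the random string as before. Divide the computation into windows of w probes, and assume again that there are at most N² windows. A *witness* now consists of claimed bits at 2σ distinct entries of Z, with at most τ in each row or with at most τ in each column.

**A witness is rarely correct.** Fix a window and its starting state. The window is then a decision tree of depth at most w. Each leaf fixes the reports and at most w input bits, and leaves all other bits uniform.

Consider a leaf whose reports contain a witness, and select one. By symmetry, suppose that it has at most τ entries per row. Fix any X′ that is consistent with the leaf and satisfies (a) and (b).

Let Γ be the indicator matrix of a nonempty subset of the witness. By (a), ΓU′ ≠ 0. By (b), the parity

$$\langle\Gamma,Z\rangle=\langle\Gamma U',U\rangle$$

involves an unprobed bit of X, and so it is uniform. Since this holds for every nonempty subset, the 2σ entries are jointly uniform. The witness is correct with conditional probability $2^{-2\sigma}$.

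Average over the leaves, and take a union bound over states and windows. The total is at most $N^22^{-\sigma}=o(1)$. By Lemma 5, some input has a correct run in which no window contains a witness.

**Few reports fit in a window.** On this input, consider one window, and let $n_a$ be the number of key entries it reports in row a. The absence of a witness gives

$$\sum_a\min\{n_a,\tau\}<2\sigma, \tag{6}$$

and the same holds for columns.

Thus rows with fewer than τ reports contain fewer than 2σ reports in total, and there are fewer than 2σ/τ other rows. Arguing likewise for columns, the window reports at most $4\sigma+(2\sigma/\tau)^2$ key entries. The number of windows is therefore

$$\Omega\Big(\min\Big\{\frac{N^2}{\sigma},\ \Big(\frac{Nr}{\sigma\lambda}\Big)^2\Big\}\Big),$$

which tends to infinity by (4). Each window except the last has w = Ω̃(m) probes. This proves the first bound.

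**Column-wise output.** If a window contains u complete columns of Z, then (6) gives $N\min\{u,\tau\}<2\sigma$. Since $N\tau\ge2\sigma$, we obtain $u<2\sigma/N$.

Allowing for one straddling column per window, there are at least $N/(2\sigma/N+1)\ge N^2/(3\sigma)$ windows. This gives Ω̃(mn/s) probes. ∎

**Example 2.** Take m = n² and δ = √n. With all scores in memory, the method of [18] inserts a node with δ out-edges in Õ(n^{2.5}) time. With s = 1, every algorithm in the probe model needs Ω̃(n³) time in the worst case, whatever its output order. ∎

## 7 Related Work

### 7.1 Incremental SimRank

Li et al. [15] introduced formulation (1) and updated it through a low-rank factorization. The closest work to ours is [18], from which we take the outer-product form of ΔS and the grouping of edges by sink. The column routine is due to Yu and McCann [19]. Yu and Wang [20] give a further exact dynamic scheme for CoSimRank, which is a constant multiple of (1). Theorem 1 combines the ideas of [18, 19] with standard blocking. We know of no earlier lower bound relating batch size, memory and the cost of a SimRank update.

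TSF [17], READS [13] and ProbeSim [16] use sampling to answer single-source or top-k queries on changing graphs, in Jeh and Widom's model. Their sample sizes grow polynomially in 1/ε. Our bounds concern high precision and do not restrict such methods at constant error.

### 7.2 Time-space tradeoffs

The division into windows, with a union bound over states, is the method of Borodin and Cook [5]. Abrahamson [1] applied it to matrix problems through matrices whose rank survives the deletion of columns; see [2] for an account and quantum extensions. Section 6 follows this approach. Chakraborty, Kamma and Larsen [6] and Garg et al. [10] prove tradeoffs for a read-only matrix with a small index, for matrix-vector queries and for entries of matrix powers respectively.

Beame, Tompa and Yan [3] and Klauck [14] prove communication-space tradeoffs for matrix products from rectangle bounds, and Section 5 works in their framework. Lemma 2(c) is a sparse analogue of a subspace design [11].

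The results above do not address the features specific to our problem. The output has low rank, so it has a short description, and in the scan model the algorithm also sees the solution before the update. Lemma 3 handles the first difficulty by separating low-rank from high-rank Fourier characters. Lemma 1 handles the second.

## 8 Conclusions

We studied high-precision batch updates of Li et al.'s SimRank, with a read-only graph and write-only output. For linear working memory and δ above a polylogarithmic threshold, the following hold up to polylogarithmic factors.

1. The optimal number of passes is min{δ³, n}.
2. One new node attains this bound, so edges with a common source cannot be merged as edges with a common sink can.
3. With random access and no stored old scores, √n out-edges already make the update as expensive as recomputation.
4. In both models, column-wise output gives no worst-case advantage over recomputation.

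For unrestricted output order in the probe model, a gap remains between mδ² and min{mδ³, mn} when δ < √n. It is also open whether Theorem 4 holds when the old scores can be probed.

## Appendix A. Proof of Lemma 2

Generate the 16N columns of F independently. Each column φ is a sum over $\mathbb F_2$ of 8r independent terms. Each term is a uniformly chosen unit vector of $\mathbb F_2^{32N}$, multiplied by an independent uniform bit. For every $y\ne0$,

$$0\le\mathbb E(-1)^{y^TA\varphi}=\Big(1-\frac{\mathrm{wt}(y^TA)}{32N}\Big)^{8r}\le(7/8)^{8r}\le e^{-r}. \tag{7}$$

**(a)** The number of terms that choose a given row is binomial with mean 4r. By Chernoff's bound, it exceeds 24r with probability at most $2^{-24r}$. A union bound over the 32N rows gives o(1).

**(b)** By (7), each entry of AF is zero with probability at most 2/3, independently across columns. Some row is zero with probability at most $N(2/3)^{16N}=o(1)$.

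**(c)** Fix a subspace $\mathcal Y\subseteq\mathbb F_2^N$ of dimension r/8. Say that block i *fails* if $(AF_i)^T\mathcal Y$ has dimension below r/16. In that case, $(AF_i)^T$ annihilates some subspace $\mathcal Y'\subseteq\mathcal Y$ of dimension r/16.

For a fixed $\mathcal Y'$ and one column φ, (7) gives

$$\Pr[y^TA\varphi=0\text{ for all }y\in\mathcal Y']=\frac1{|\mathcal Y'|}\sum_{y\in\mathcal Y'}\mathbb E(-1)^{y^TA\varphi}\le2^{-r/16}+e^{-r}\le2^{1-r/16}.$$

There are at most $2^{r^2/128}$ choices of $\mathcal Y'$, and a block has r independent columns. So a block fails with probability at most

$$2^{r^2/128+r-r^2/16}\le2^{-r^2/32}.$$

The blocks are independent and gr = 16N. Hence at least g/2 of them fail with probability at most

$$2^g\,2^{-gr^2/64}=2^{g-Nr/4}.$$

There are at most $2^{Nr/8}$ subspaces $\mathcal Y$. With probability $1-2^{g-Nr/8}=1-o(1)$ or more, every one of them has fewer than g/2 failing blocks. The column space of any Λ of rank at least r/8 contains such a subspace, which gives (c).

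All three properties thus hold simultaneously with positive probability. ∎
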